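# A Short Proof of the Oracle Property for Penalized Estimating Equations with Cross-Fitted Covariance Weights

Claude

*Autonomous unpublished manuscript*

*Abstract:* We revisit the theorem of Zhou and Zhang that a partially penalized estimating equation, weighted by a covariance function learned on the other half of the sample, behaves as if the support and the covariance were known. We derive it from a single proposition on weighted least squares. One bound on a Hessian gives existence, uniqueness, the rate and the linear expansion, and the only probabilistic tools are variance inequalities. The sparsity ranges are the original ones: $s+m=o(n^{1/2})$ for consistency and $s+m=o(n^{1/3})$ for normality. The power comparison for the Wald test follows. We also prove the consistency of the screening and smoothing steps, so that no result of the original paper is assumed.

## 1 Introduction

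Efficient inference on a conditional mean requires weighting residuals by their inverse conditional covariance. In high dimensions, neither this covariance nor the covariates that determine it are usually known.

Let $(Y_i,X_i)$, $i\in[n]$, be independent, with $Y_i\in\mathbb R^l$ and identically distributed $X_i=(X_{i1},\dots,X_{il})\in\mathbb R^{p\times l}$. Suppose that

$$
\mathbb E(Y_i\mid X_i)=g(X_i^\top\beta_0),\qquad \operatorname{Cov}(Y_i\mid X_i)=\Sigma(X_{i,\mathcal A}). \tag{1.1}
$$

The known link $g$ acts coordinatewise, and $X_{i,\mathcal A}$ consists of the rows of $X_i$ in an unknown set $\mathcal A$. For a set $\mathcal M$ of $m$ coordinates and a matrix $\mathbf C$ of full row rank $r$, the hypothesis of interest is

$$
H_0:\ \mathbf C\beta_{0,\mathcal M}=t. \tag{1.2}
$$

Generalized estimating equations (Liang and Zeger, 1986) remain consistent under a wrong working covariance. For fixed $p$, nonparametric weights restore efficiency (Carroll, 1982; Robinson, 1987). Wang (2011) allowed a diverging number of coefficients, Wang et al. (2012) added a nonconvex penalty, and Shi et al. (2019) tested (1.2) by leaving $\mathcal M$ unpenalized. Young and Shah (2024) learned weights for grouped data by cross-fitting (Chernozhukov et al., 2018).

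Zhou and Zhang (2026a), henceforth ZZ, combine these ingredients. Their main result, Theorem 2, is the oracle property of the cross-fitted estimator. Their proof finds a root by a sign condition on a sphere, controls the inactive coordinates by a second-order expansion, and expands again for normality. It then repeats these estimates for six terms that measure the cost of learning $\Sigma$.

Their revision (Zhou and Zhang, 2026b) is the closest earlier work; our account of it rests on its main text. It shows that any uniformly consistent learner suffices. It proves a consistency result, transfers it to the folds, and compares the cross-fitted estimator with infeasible estimators computed on each fold and on the full sample.

We replace these stages by Proposition 1, which covers the initial, infeasible and cross-fitted estimators at once. The main theorem is then an application of Lyapunov's central limit theorem. Three observations keep the argument short.

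1. The equations are the gradient of a criterion that is strongly convex on a ball of radius $n^{-1/4}$. The Hessian bound that shows this also gives the linear expansion, so no separate existence argument is needed.
2. One weighted Gram matrix controls every remainder, including those for the inactive coordinates and the sandwich variance.
3. The learned covariance matters only at the held-out points. There, a fourth-moment bound replaces uniform convergence theory for kernel estimators.

Several ingredients are borrowed. The revision notes the gradient structure. It also conditions on the training fold and projects onto a contrast before bounding the variance, as we do. Solving on the true support and then checking the other coordinates is the method of Fan and Lv (2011). Deriving existence and an expansion from one deterministic inequality follows the approach of Kuchibhotla (2018); see Gauss and Nagler (2024) for a general theory.

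The printed statement of ZZ omits some conditions that its proofs use, and it leaves the screening level unspecified. Appendix A states these conditions and traces each to its source.

## 2 Model setup

### 2.1 Estimating equations

Let $\mathcal S$ be the support of $\beta_0$ outside $\mathcal M$, and put $s=|\mathcal S|$, $\mathcal T=\mathcal M\cup\mathcal S$, $d=s+m\ge1$ and $Z_i=X_{i,\mathcal T}\in\mathbb R^{d\times l}$. Define

$$
R_i(\beta)=Y_i-g(X_i^\top\beta),\qquad D_i(\beta)=\operatorname{diag}\{\dot g(X_i^\top\beta)\},
$$

and abbreviate $\varepsilon_i=R_i(\beta_0)$, $D_i=D_i(\beta_0)$ and $\Sigma_i=\Sigma(X_{i,\mathcal A})$.

The model may change with $n$, but $l$ is fixed. We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive constants that may change between occurrences. The average over a set $I\subseteq[n]$ of size $N$ is denoted by $\mathbb P_I$.

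Given symmetric weights $W_i$, the partially penalized equations on $I$ are

$$
0\in -U(\beta)+\partial\rho_\lambda(\beta;\mathcal M),\qquad U(\beta)=\mathbb P_I\,X_iD_i(\beta)W_iR_i(\beta). \tag{2.1}
$$

The $j$th penalty term is $0$ for $j\in\mathcal M$. For $j\notin\mathcal M$ it is $\dot\rho_\lambda(|\beta_j|)\operatorname{sgn}\beta_j$ if $\beta_j\ne0$, and $[-\dot\rho_\lambda(0+),\dot\rho_\lambda(0+)]$ if $\beta_j=0$. ZZ write $+U$ in (2.1); the solution constructed below satisfies both versions. Note that $U=-\nabla L$, where

$$
L(\beta)=\tfrac12\,\mathbb P_I\,R_i(\beta)^\top W_iR_i(\beta).
$$

A *working weight* is a deterministic symmetric matrix function $\bar W_i=\bar W(X_i)$ with eigenvalues in $[c,C]$. For such a weight, set

$$
V(\bar W)=\mathbb E\big(Z_iD_i\bar W_iD_iZ_i^\top\big),\qquad \phi_i(\bar W)=V(\bar W)^{-1}Z_iD_i\bar W_i\varepsilon_i .
$$

We write $V$ and $\phi_i$ when $\bar W_i=\Sigma_i^{-1}$.

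**Proposition 1.** *Assume (C1)–(C3), $d=o(\sqrt n)$ and $N\asymp n$. Let $\mathcal G$ be the $\sigma$-field generated by all the covariates and by the responses outside $I$. Suppose that the $W_i$ are $\mathcal G$-measurable and that, for some working weight $\bar W$,*

$$
\zeta:=\max_{i\in I}\|W_i-\bar W_i\|=o_P(1).
$$

*With probability tending to one, $L$ has a unique minimizer $\beta^*$ on*

$$
\{\beta:\ \beta_{\mathcal T^c}=0,\ \|\beta-\beta_0\|\le n^{-1/4}\},
$$

*and $\beta^*$ solves (2.1). Moreover, $\|\beta^*-\beta_0\|=O_P(\sqrt{d/n})$. For deterministic matrices $A$ with $d$ columns and $\|A\|\le C$,*

$$
\sqrt n\,\big\|A\{(\beta^*-\beta_0)_{\mathcal T}-\mathbb P_I\phi_i(\bar W)\}\big\|=O_P\big(\zeta\|A\|_F+d^{3/2}/\sqrt n\big). \tag{2.2}
$$

**Remark 1.** We call $\beta^*$ the *local solution*, and define it arbitrarily on the exceptional event. As in Proposition 1 of ZZ, the results concern this solution and cannot hold for all solutions. With the identity link and $p>nl$, a generic design admits interpolating vectors whose coordinates are all arbitrarily large, and these solve (2.1).

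## 3 Cross-fitted estimation with a learned covariance function

Split $[n]$ into folds $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. On $I_q$, compute the local solution $\check\beta^{(q)}$ for a working weight $\check W$, and learn a covariance function $\hat\Sigma^{(q)}$ from its residuals. Let $\hat\beta^{(3-q)}$ be the local solution on the other fold with weights $W_i=\hat\Sigma^{(q)}(X_i)^{-1}$. The cross-fitted estimator is

$$
\hat\beta=\tfrac12\big(\hat\beta^{(1)}+\hat\beta^{(2)}\big).
$$

We now describe the learner, which is Algorithm 1 of ZZ, on one fold $I=I_q$. Write $\check R_i=R_i(\check\beta^{(q)})$.

### 3.1 Selection of the active set

The screening statistic is that of Guo et al. (2025). Fix basis functions $f_1,\dots,f_H$, and put $F_{ik}=\{f_v(\varepsilon_{ik}^2)\}_{v\le H}$.

Population quantities are defined under $\bar{\mathbb E}=\mathbb E\,\mathbb P_I$, since the responses need not be identically distributed. Let $B_k\in\mathbb R^{p\times H}$ be the least-squares coefficient of $F_{ik}$ on $X_{ik}$, with $j$th row $B_{kj}^\top$. Let $\gamma_{kj}$ be the least-squares coefficient of $X_{ikj}$ on $X_{ik,-j}$. Define

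$$
z_{ikj}=X_{ikj}-X_{ik,-j}^\top\gamma_{kj},\qquad S_{ikj}=z_{ikj}\big(F_{ik}-B_{k,-j}^\top X_{ik,-j}\big),
$$

and set $\delta_{kj}=\mathbb E z_{ikj}^2$ and $\Omega_{kj}=\bar{\mathbb E}S_{ikj}S_{ikj}^\top$.

The empirical versions $\hat z_{ikj}$ and $\hat S_{ikj}$ use $\check F_{ik}=\{f_v(\check R_{ik}^2)\}_{v\le H}$ in place of $F_{ik}$. They also use Lasso estimates of the columns of $B_k$, with penalty $\mu_1$, and of $\gamma_{kj}$, with penalty $\mu_2$. The selected set is

$$
\hat{\mathcal A}^{(q)}=\{j:\max_kT_{kj}\ge\tau_n\},\qquad T_{kj}=N(\mathbb P_I\hat S_{ikj})^\top\big(\mathbb P_I\hat S_{ikj}\hat S_{ikj}^\top\big)^{-1}(\mathbb P_I\hat S_{ikj}), \tag{3.1}
$$

where $\tau_n$ is the $1-\alpha/p$ quantile of $\chi^2_H$.

### 3.2 Covariance function

With a kernel $K$ and bandwidth $h$, the smoother of Yin et al. (2010) on the selected covariates is

$$
\hat\Sigma^{(q)}(x)=\frac{\sum_{i\in I}K_i(x)\check R_i\check R_i^\top}{\sum_{i\in I}K_i(x)},\qquad K_i(x)=K\big\{\operatorname{vec}(X_i-x)_{\hat{\mathcal A}^{(q)}}/h\big\}. \tag{3.2}
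$$

**Theorem 1 (Consistency of the learner).** *Assume (C1)–(C5) and $d=o(\sqrt n)$. Then $P(\hat{\mathcal A}^{(q)}=\mathcal A)\to1$ for $q=1,2$, and*

$$
\hat\zeta:=\max_{q}\max_{j\notin I_q}\|\hat\Sigma^{(q)}(X_j)-\Sigma_j\|=o_P(1). \tag{3.3}
$$

## 4 Asymptotic normality and Wald test

### 4.1 Oracle property

**Theorem 2 (Oracle property).** *Assume (C1)–(C5) and $s+m=o(\sqrt n)$. Then*

*(i) $P(\hat\beta_{\mathcal T^c}=0)\to1$;*

*(ii) $\|(\hat\beta-\beta_0)_{\mathcal T}\|=O_P\{\sqrt{(s+m)/n}\}$;*

*(iii) if $s+m=o(n^{1/3})$, then for fixed $r$ and any deterministic $r\times d$ matrices $A_n$ of rank $r$,*

$$
\sqrt n\,(A_nV^{-1}A_n^\top)^{-1/2}A_n(\hat\beta-\beta_0)_{\mathcal T}\ \xrightarrow{d}\ \mathcal N_r(0,I_r).
$$

*Conditions (C4) and (C5) may be replaced by (3.3), for any learner that uses only its training fold.*

Under (1.1), the matrices $\mathbf V_1$ and $\mathbf V_2$ of ZZ both equal $V$, so their sandwich covariance is $V^{-1}$. For fixed $d$ and convergent $V$, part (iii) is their limit $\mathcal N_{s+m}(0,\mathbf V_1^{-1}\mathbf V_2\mathbf V_1^{-1})$. For growing $d$, it is the usual meaning of that limit.

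**Remark 2.** Let $\tilde\beta$ be the full-sample local solution with the true weights. The proof also shows that, for $\|A\|\le C$,

$$
\sqrt n\,\|A(\hat\beta-\tilde\beta)_{\mathcal T}\|=O_P\big(\hat\zeta\|A\|_F+d^{3/2}/\sqrt n\big).
$$

Taking $A$ to be a fixed contrast or the identity gives the two bounds in Theorem 1 of the revision.

### 4.2 Test statistic

For a fit $\beta^*$ on $I$, the sandwich estimator is the $\mathcal M\times\mathcal M$ block of $\hat V_1^{-1}\hat V_2\hat V_1^{-1}$, where

$$
\hat V_1=\mathbb P_I\,Z_iD_i(\beta^*)W_iD_i(\beta^*)Z_i^\top,\qquad \hat V_2=\mathbb P_I\,\psi_i\psi_i^\top,\qquad \psi_i=Z_iD_i(\beta^*)W_iR_i(\beta^*).
$$

In practice $\mathcal T$ is replaced by the union of $\mathcal M$ and the selected support, which equals $\mathcal T$ with probability tending to one. Let $\hat\Omega$ be the average of the two fold estimators. The Wald statistic is

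$$
n(\mathbf C\hat\beta_{\mathcal M}-t)^\top(\mathbf C\hat\Omega\mathbf C^\top)^{-1}(\mathbf C\hat\beta_{\mathcal M}-t).
$$

Define it in the same way for the full-sample local solution $\check\beta$ with working weight $\check W$.

**Theorem 3 (Power comparison).** *Assume the conditions of Theorem 2(iii), with $\mathbf C$ fixed and $\mathbf C\beta_{0,\mathcal M}=t+\eta/\sqrt n$. Suppose that the $\mathcal M\times\mathcal M$ blocks of $V^{-1}$ and $\operatorname{Cov}\{\phi_i(\check W)\}$ converge to $\Omega$ and $\check\Omega$. Then the Wald statistics of $\hat\beta$ and $\check\beta$ converge in distribution to $\chi^2_r(\delta)$ and $\chi^2_r(\check\delta)$, where*

$$
\delta=\eta^\top(\mathbf C\Omega\mathbf C^\top)^{-1}\eta\ \ge\ \eta^\top(\mathbf C\check\Omega\mathbf C^\top)^{-1}\eta=\check\delta .
$$

# Appendix

## A Assumptions

The first three conditions concern the estimating equations.

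**(C1)** The derivatives $\dot g,\ddot g,\dddot g$ are bounded, $\mathbb E\|\varepsilon_i\|^4\le C$, and the eigenvalues of $\Sigma_i$ lie in $[c,C]$.

**(C2)** The entries of $X_i$ are bounded by $C$, $\|\mathbb EZ_iZ_i^\top\|\le C$, and $V\succeq cI_d$.

**(C3)** For a constant $a$, $\dot\rho_\lambda$ vanishes on $[a\lambda,\infty)$, and $\dot\rho_\lambda(0+)\ge c\lambda$. Further, $\min_{j\in\mathcal S}|\beta_{0j}|\ge(a+1)\lambda$ and $d+\log p=o(n\lambda^2)$.

The last two concern only the learner. Put $Q_i=\operatorname{vec}(X_{i,\mathcal A})$, $\kappa=l|\mathcal A|$ and $\omega_n=\sqrt{\tau_n/n}$.

**(C4)** The $\varepsilon_{ik}$ are uniformly sub-Gaussian, $|\mathcal A|$ is fixed, and $\Sigma$ is Hölder continuous of order $\nu\in(0,1]$. For $x$ in the support of $Q_i$ and $0<y\le1$, we have $P(\|Q_i-x\|\le y)\ge cy^\kappa$. The kernel is nonnegative, bounded, and bounded away from zero near the origin, and $\|v\|^\kappa K(v)\to0$ as $\|v\|\to\infty$. Finally, $h\asymp n^{-1/(4\nu+2\kappa)}$.

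**(C5)** The following hold on each fold, uniformly in $k$ and $j$.

- (a) The $H$ fixed maps $y\mapsto f_v(y^2)$ are Lipschitz. The sub-Gaussian norm of each linear form in $X_{ik}$ is at most $C$ times its $L^2$ norm.
- (b) $\delta_{kj}\ge c$, and the eigenvalues of $\Omega_{kj}$ lie in $[c,C]$. If $j\notin\mathcal A$, then $B_{kj}=0$. If $j\in\mathcal A$, then $\max_k\|B_{kj}\|/\omega_n\to\infty$.
- (c) Each $\gamma_{kj}$ and each column of $B_k$ has at most $s_0$ nonzero entries, where $s_0\ge1$. With probability tending to one, $\mathbb P_I(X_{ik}^\top v)^2\ge c\|v_J\|^2$ whenever $|J|\le s_0$ and $\|v_{J^c}\|_1\le3\|v_J\|_1$.
- (d) $\tau_n\ge(2+c_0)\log p$ for some fixed $c_0>0$, and $d=o(\tau_n)$. For a sufficiently large constant $C_0$, we have $\mu_1,\mu_2\ge C_0\omega_n$, $\mu_2=O(\omega_n)$ and $s_0(\mu_1+\mu_2)\to0$.

**Relation to Assumptions (A1)–(A12) of ZZ.**

*Equations.* The bounds on the link, errors and design follow from (A1)–(A4) and (A6), with $\Sigma$ bounded above by (A9) and (A10). For (A6), Fact 1 below passes from the sample Gram matrix to its mean. The penalty condition holds for SCAD and MCP, and (A7) implies our condition on $\lambda$ in their regime $p>n$. We do not need (A5) or the polynomial restriction on $p$ in (A7).

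Two conditions are used in their proofs but absent from their list. The minimum signal condition appears, in a stronger form, in Step 2 of the proof of their Proposition 1. The lower bound on $V$ is used in Step 1 of that proof and in inverting $\mathbf V_1$.

*Smoothing.* ZZ quote a uniform kernel rate without specifying the kernel or the shape of the support. Condition (C4) supplies these. Its bound on small balls follows from (A10) when the support is convex or has a Lipschitz boundary. Some such condition is needed, because a held-out point near a sharp cusp may have no neighbours.

*Screening.* Parts (a)–(c) of (C5) are (A12) together with the coverage, signal, Lipschitz, sparsity and restricted eigenvalue conditions in their Section 3.2.1, their Theorem 1 and its proof. Our signal condition is weaker than theirs.

The second half of (a) replaces ellipticity and follows from (A4) and (A6). Indeed, all standardized linear forms of an elliptical vector have the same law, so they are all bounded once one coordinate is bounded with variance at least $c$. This also bounds the rank of the design. The printed assumptions therefore force $d=O(1)$, whereas ours allow $d$ to grow.

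*Tuning.* Algorithm 1 and Theorem 2 of ZZ leave $\alpha$ free, and (d) specifies it. The choice $\alpha=p^{-c}$ in their Theorem 1 gives $\tau_n\sim2(1+c)\log p$. It is admissible when $d=o(\log p)$, and in particular for bounded $d$ and $p>n$. For larger $d$ we require a higher threshold, to absorb the error of the fitted residuals.

Tuning that satisfies (d) exists whenever $s_0^2(d+\log p)=o(n)$. This holds if the $\ell_1$ error bound in the proof of their Theorem 1 tends to zero. Condition (C5) is used only to prove $P(\hat{\mathcal A}^{(q)}=\mathcal A)\to1$, so any other condition ensuring this may replace it.

## B Useful facts

**Fact 1 (Variance inequalities).** For independent centred vectors $\xi_i\in\mathbb R^k$,

$$
\mathbb E\|\mathbb P_I\xi_i\|^2=N^{-1}\mathbb P_I\mathbb E\|\xi_i\|^2,\qquad \mathbb E\|\mathbb P_I\xi_i\|_\infty^2\le C\log(2k)\,N^{-1}\mathbb P_I\mathbb E\|\xi_i\|_\infty^2 ,
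$$

with a universal constant $C$. The second is Nemirovski's inequality (Dümbgen et al., 2010). By the first, an average of $N\asymp n$ independent $d\times d$ matrices whose entries have bounded variances is within $O_P(d/\sqrt n)$ of its mean.

Only Theorem 1 needs the next two facts.

**Fact 2 (Bernstein's inequality).** Let the $\xi_i$ be independent and centred, with bounded sub-exponential norms and average variance at most one. For $0\le y=o(\sqrt N)$,

$$
P(\sqrt N\,\mathbb P_I\xi_i>y)\le\exp\{-(\tfrac12-o(1))y^2\}.
$$

To see this, apply Markov's inequality with $\mathbb Ee^{u\xi_i}\le\exp(u^2\mathbb E\xi_i^2/2+Cu^3)$ at $u=y/\sqrt N$.

Condition (C5)(d) gives $\tau_n\to\infty$ and $2\log p\le\tau_n=o(n)$. So, by rescaling and a union bound, any $O(p^2)$ averages of independent, uniformly sub-exponential variables lie within $C\omega_n$ of their means with probability tending to one.

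**Fact 3 (Lasso; Bickel et al., 2009).** Let $\hat\theta$ minimize $\mathbb P_I(y_i-x_i^\top\theta)^2+\mu\|\theta\|_1$, and let the design satisfy the eigenvalue inequality in (C5)(c). Suppose $\theta_0$ has support $J$ with $|J|\le s_0$, and $\|\mathbb P_Ix_i(y_i-x_i^\top\theta_0)\|_\infty\le\mu/4$. Then $\|\hat\theta-\theta_0\|_1\le Cs_0\mu$.

Indeed, for $v=\hat\theta-\theta_0$, optimality gives $\mathbb P_I(x_i^\top v)^2\le\frac\mu2(3\|v_J\|_1-\|v_{J^c}\|_1)$. Hence $\|v\|_1\le4\sqrt{s_0}\|v_J\|$ and $c\|v_J\|^2\le\frac32\mu\sqrt{s_0}\|v_J\|$.

## C Proofs

### C.1 Proof of Proposition 1

We work on the $\mathcal G$-measurable event, of probability tending to one, on which the eigenvalues of all the $W_i$ lie in a fixed interval $[c,C]$. Given $\mathcal G$, the errors $\varepsilon_i$, $i\in I$, are independent with mean zero and covariances $\Sigma_i$. Put

$$
b_i=1+\|\varepsilon_i\|,\qquad G=\mathbb P_I\,b_i^2Z_iZ_i^\top,\qquad \hat V=\mathbb P_I\,Z_iD_iW_iD_iZ_i^\top,\qquad \bar V=V(\bar W).
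$$

Conditions (C1) and (C2) give $\|\mathbb EG\|\le C$ and $\bar V\succeq cI_d$. By Fact 1,

$$
\|G\|=O_P(1),\qquad \|\hat V-\bar V\|\le C\zeta\|G\|+O_P(d/\sqrt n)=o_P(1). \tag{C.1}
$$

**Step 1: the Hessian.** Regard $L$ as a function of $u=(\beta-\beta_0)_{\mathcal T}$ on the ball $\|u\|\le n^{-1/4}$. Then $L(u)=\mathbb P_I\ell_i(Z_i^\top u)$, where $\ell_i(v)=\frac12(Y_i-g)^\top W_i(Y_i-g)$ and $g$ is evaluated at $X_i^\top\beta_0+v$. With the derivatives of $g$ evaluated at the same point,

$$
\nabla^2\ell_i(v)=\operatorname{diag}(\dot g)\,W_i\operatorname{diag}(\dot g)-\operatorname{diag}(\ddot g)\operatorname{diag}\{W_i(Y_i-g)\}.
$$

For $\|v\|\le1$, condition (C1) gives

$$
\|\nabla^2\ell_i(v)\|\le Cb_i,\qquad \|\nabla^2\ell_i(v)-\nabla^2\ell_i(0)\|\le Cb_i\|v\|.
$$

These bounds apply on the ball for large $n$, since $\|Z_i^\top u\|\le C\sqrt d\,\|u\|$ and $\sqrt d\,n^{-1/4}\to0$.

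Given $\mathcal G$, the gradient $\nabla L(0)=-\mathbb P_IZ_iD_iW_i\varepsilon_i$ has mean zero and $\nabla^2L(0)$ has mean $\hat V$. Fact 1 therefore gives $\|\nabla L(0)\|=O_P(\sqrt{d/n})$ and, simultaneously for all $u$ in the ball,

$$
\|\nabla^2L(u)-\hat V\|\le O_P(d/\sqrt n)+C\|G\|\sqrt d\,\|u\|. \tag{C.2}
$$

**Step 2: existence, rate and expansion.** The right side of (C.2) is $o_P(1)$ uniformly on the ball. By (C.1), with probability tending to one, $\nabla^2L\succeq cI_d$ there. Thus $L$ has a unique minimizer $u^*$ on the ball, and

$$
0\ge u^{*\top}\nabla L(u^*)\ge u^{*\top}\nabla L(0)+c\|u^*\|^2 .
$$

Hence $\|u^*\|=O_P(\sqrt{d/n})=o_P(n^{-1/4})$. With probability tending to one, the minimizer is interior and $\nabla L(u^*)=0$. Integrating (C.2) along the segment from $0$ to $u^*$ gives

$$
\|u^*-\hat V^{-1}\mathbb P_IZ_iD_iW_i\varepsilon_i\|=O_P(d^{3/2}/n). \tag{C.3}
$$

**Step 3: the penalized equations.** By (C3), $\|u^*\|=o_P(\lambda)$. So $|\beta_j^*|>a\lambda$ for all $j\in\mathcal S$ with probability tending to one, and both terms of (2.1) vanish on $\mathcal T$.

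For the other coordinates, write $U(\beta^*)=-\mathbb P_IX_i\nabla\ell_i(Z_i^\top u^*)$. The bound on $\nabla^2\ell_i$ and the Cauchy–Schwarz inequality give

$$
\|U(\beta^*)-U(\beta_0)\|_\infty\le C\,\mathbb P_Ib_i\|Z_i^\top u^*\|\le C\|G\|^{1/2}\|u^*\|=o_P(\lambda).
$$

By Fact 1, applied given $\mathcal G$, we have $\|U(\beta_0)\|_\infty=O_P(\sqrt{\log(2p)/n})=o_P(\lambda)$. Since $\dot\rho_\lambda(0+)\ge c\lambda$, (2.1) also holds off $\mathcal T$.

**Step 4: replacing the weights.** The linear term in (C.3) differs from $\mathbb P_I\phi_i(\bar W)$ by

$$
\Delta=\mathbb P_I\big\{(\hat V^{-1}-\bar V^{-1})Z_iD_iW_i+\bar V^{-1}Z_iD_i(W_i-\bar W_i)\big\}\varepsilon_i .
$$

The matrices in braces are $\mathcal G$-measurable. Therefore

$$
n\,\mathbb E(\|A\Delta\|^2\mid\mathcal G)\le C\|A\|_F^2\big(\|\hat V^{-1}-\bar V^{-1}\|+\zeta\big)^2\,\|\mathbb P_IZ_iZ_i^\top\| .
$$

By (C.1), $\sqrt n\|A\Delta\|=O_P\{\|A\|_F(\zeta+d/\sqrt n)\}$. Since $\|A\|_F\le C\sqrt d$, this and (C.3) prove (2.2). ∎

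### C.2 Proof of Theorem 1

Fix a fold $I$. Proposition 1 with $\zeta=0$, the Lipschitz property of $g$, and (C.1) give

$$
\max_{i\in I}\|\check R_i-\varepsilon_i\|=O_P(d/\sqrt n)=o_P(1),\qquad \mathbb P_I\|\check R_i-\varepsilon_i\|^2=O_P(d/n). \tag{C.4}
$$

**Step 1: screening.** Fix $k$ and suppress the indices $i$ and $k$. Write $x=X_{ik}$, $e=F-B^\top x$ and $\Delta=\check F-F$. The normal equations give

$$
\bar{\mathbb E}\,xe^\top=0,\qquad \mathbb E\,x_{-j}z_j=0,\qquad S_j=z_j(e+x_jB_j),\qquad \bar{\mathbb E}S_j=\delta_jB_j .
$$

In particular, $\|B_j\|\le C$ by (C5)(b). The variables $z_j$ and the entries of $B^\top x$ are linear forms with bounded $L^2$ norms. By (C5)(a), the $z_j$ and $e$ are thus uniformly sub-Gaussian, and the $S_j$ are uniformly sub-exponential.

By Fact 2, all entries of $\mathbb P_Ixe^\top$ and $\mathbb P_Ix_{-j}z_j$ are at most $C\omega_n$ in absolute value, with probability tending to one. By (C.4), $\max_i\|\Delta\|=o_P(1)$ and $\mathbb P_I\|\Delta\|^2=o_P(\omega_n^2)$. Fact 3 then shows that all the Lasso fits have $\ell_1$ error $o_P(1)$, uniformly.

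Lasso optimality also gives $\mathbb P_I\hat z_j^2\le\mathbb P_Ix_j^2\le C$ and $\|\mathbb P_Ix_{-j}\hat z_j\|_\infty\le\mu_2/2$. Insert these bounds into the identity

$$
\hat S_j-S_j=\hat z_j\Delta-(\hat B-B)_{-j}^\top x_{-j}\hat z_j-(e+x_jB_j)\,x_{-j}^\top(\hat\gamma_j-\gamma_j).
$$

For the average, use Cauchy–Schwarz on the first term and the $\ell_1$–$\ell_\infty$ inequality on the other two. Pointwise, the right side has norm at most $o_P(1)(|\hat z_j|+\|e\|+1)$. Thus, uniformly in $j$,

$$
\|\mathbb P_I(\hat S_j-S_j)\|=o_P(1)(\omega_n+\|B_j\|),\qquad \mathbb P_I\|\hat S_j-S_j\|^2=o_P(1). \tag{C.5}
$$

To bound the denominators in (3.1), truncate at $M=\omega_n^{-1/3}$. Fact 2 and $\bar{\mathbb E}\|S_j\|^3\le C$ give, for all $j$ with probability tending to one,

$$
\mathbb P_IS_jS_j^\top\succeq\mathbb P_IS_jS_j^\top1\{\|S_j\|\le M\}\succeq\Omega_j-C(M^{-1}+M^2\omega_n)I_H .
$$

By (C.5) and the triangle inequality in $L^2(\mathbb P_I)$, it follows that $\mathbb P_I\hat S_j\hat S_j^\top\succeq\{1-o_P(1)\}\Omega_j$, uniformly in $j$.

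For $j\notin\mathcal A$, the score $S_j$ has $\bar{\mathbb E}S_j=0$. Choose $\varrho<1$ with $\varrho^4(2+c_0)>2$. Choose a finite set $\mathcal N$ of unit vectors with $\max_{y\in\mathcal N}y^\top v\ge\varrho\|v\|$ for all $v\in\mathbb R^H$. Fact 2 gives

$$
P\Big(\max_{j\notin\mathcal A}\sqrt N\,\|\Omega_j^{-1/2}\mathbb P_IS_j\|>\varrho\sqrt{\tau_n}\Big)\le p\,|\mathcal N|\exp\{-(\tfrac12-o(1))\varrho^4\tau_n\}\to0 .
$$

With (C.5), this shows that $\max_{j\notin\mathcal A}T_j\le\{\varrho^2+o_P(1)\}\tau_n$.

For each of the finitely many $j\in\mathcal A$, take the $k$ that maximizes $\|B_{kj}\|$. Then $\mathbb P_I\hat S_j=\delta_jB_j+o_P(\|B_j\|)$ and $\mathbb P_I\|\hat S_j\|^2=O_P(1)$. Hence

$$
\frac{T_j}{\tau_n}\ge\frac{N\|\mathbb P_I\hat S_j\|^2}{\tau_n\,\mathbb P_I\|\hat S_j\|^2}\to\infty
$$

in probability. As $l$ is fixed, $P(\hat{\mathcal A}^{(q)}=\mathcal A)\to1$.

**Step 2: smoothing.** It now suffices to study (3.2) with $\mathcal A$ in place of $\hat{\mathcal A}^{(q)}$. For $j\notin I$, write it as $\sum_{i\in I}w_{ij}\check R_i\check R_i^\top$, with nonnegative weights that sum to one and depend only on the covariates.

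Given $Q_j$, the number of $i\in I$ with $\|Q_i-Q_j\|\le ch$ is binomial, with mean at least $cnh^\kappa\ge c\sqrt n$. By Chernoff's bound and a union bound, with probability tending to one all the denominators in (3.2) exceed $cnh^\kappa$. On this event $w_{ij}\le C/(nh^\kappa)$. Decompose the error as

$$
\sum_iw_{ij}(\Sigma_i-\Sigma_j)+\sum_iw_{ij}(\varepsilon_i\varepsilon_i^\top-\Sigma_i)+\sum_iw_{ij}(\check R_i\check R_i^\top-\varepsilon_i\varepsilon_i^\top).
$$

For any fixed $y>0$, split the first sum according to whether $\|Q_i-Q_j\|\le y$. Its norm is at most

$$
Cy^\nu+Ch^{-\kappa}\sup_{\|v\|>y/h}K(v)=Cy^\nu+o(1).
$$

As $y$ is arbitrary, this sum tends to zero uniformly in $j$.

Given the covariates, the second sum has independent centred terms. The conditional fourth moment of its Frobenius norm is at most

$$
C\Big(\sum_iw_{ij}^2\Big)^2M_n\le C(nh^\kappa)^{-2}M_n,\qquad M_n=\max_i\mathbb E(b_i^8\mid X_i).
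$$

Summing over $j$ gives $CM_n/(nh^{2\kappa})\asymp h^{4\nu}M_n$. For every integer $k\ge1$, we have $\mathbb EM_n^k\le\sum_i\mathbb Eb_i^{8k}=O(n)$, so $M_n=O_P(n^{1/k})$. Since $h$ has the order of a negative power of $n$, $h^{4\nu}M_n=o_P(1)$. By Markov's inequality, the second sum is $o_P(1)$ uniformly in $j$.

Taking traces in the first two sums shows that $\max_j\sum_iw_{ij}\|\varepsilon_i\|^2=O_P(1)$. By (C.4), the third sum has norm at most $o_P(1)\sum_iw_{ij}b_i$, which is therefore uniformly $o_P(1)$. This proves (3.3). ∎

### C.3 Proof of Theorem 2

Apply Proposition 1 on each fold with $\bar W_i=\Sigma_i^{-1}$. The learned weights are $\mathcal G$-measurable, and (3.3) gives $\zeta=O_P(\hat\zeta)=o_P(1)$. Parts (i) and (ii) follow by averaging.

Averaging (2.2) gives each $\phi_i$ the coefficient $1/(2|I_q|)=n^{-1}+O(n^{-2})$. By Fact 1, replacing these coefficients by $n^{-1}$ costs $O_P(\|A\|_F/n)$ on the $\sqrt n$ scale. Hence

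$$
\Big\|\sqrt n\,A(\hat\beta-\beta_0)_{\mathcal T}-n^{-1/2}\sum_{i=1}^nA\phi_i\Big\|=O_P\big(\hat\zeta\|A\|_F+d^{3/2}/\sqrt n\big). \tag{C.6}
$$

Proposition 1 gives the same expansion for $\tilde\beta$, with $\hat\zeta$ replaced by zero. This proves Remark 2.

For (iii), take $A=(A_nV^{-1}A_n^\top)^{-1/2}A_n$. Since $\|V\|\le C$ and $r$ is fixed, $\|A\|_F\le C$, so the right side of (C.6) is $o_P(1)$. The vectors $A\phi_i$ are independent and centred, with covariance $I_r$, and $\|A\phi_i\|\le C\sqrt d\,\|\varepsilon_i\|$. Thus

$$
n^{-2}\sum_i\mathbb E\|A\phi_i\|^4\le Cd^2/n\to0,
$$

and Lyapunov's theorem completes the proof. ∎

### C.4 Proof of Theorem 3

The argument just given also applies to $\check\beta$, with $\zeta=0$ and influence function $\phi_i(\check W)$. Hence $\sqrt n(\mathbf C\hat\beta_{\mathcal M}-t)$ and $\sqrt n(\mathbf C\check\beta_{\mathcal M}-t)$ have normal limits with mean $\eta$ and covariances $\mathbf C\Omega\mathbf C^\top$ and $\mathbf C\check\Omega\mathbf C^\top$.

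In $\hat V_1$ and $\hat V_2$, replace $(\beta^*,W_i)$ by $(\beta_0,\bar W_i)$. Since $\zeta+\max_i\|Z_i^\top u^*\|=o_P(1)$, the matrix between $Z_i$ and $Z_i^\top$ changes by $o_P(1)b_i^2$, uniformly in $i$. Each average therefore changes by $o_P(1)\|G\|=o_P(1)$. By Fact 1, the resulting averages are within $O_P(d/\sqrt n)$ of their means. So the sandwich estimators are consistent, and the $\chi^2$ limits follow.

The last step is the Gauss–Markov argument, as in ZZ. Conditioning on $X_i$ gives $\mathbb E\{\phi_i(\check W)\phi_i^\top\}=V^{-1}=\operatorname{Cov}(\phi_i)$. Therefore

$$
\operatorname{Cov}\{\phi_i(\check W)\}-V^{-1}=\operatorname{Cov}\{\phi_i(\check W)-\phi_i\}\succeq0 .
$$

Thus $\mathbf C\check\Omega\mathbf C^\top\succeq\mathbf C\Omega\mathbf C^\top\succ0$, and inversion gives $\delta\ge\check\delta$. ∎
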